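# Agnostic PAC Learning of $k$-juntas Faster Than Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The class of $k$-juntas on $d$ Boolean variables can be learned under any distribution, with arbitrary labels, by trying all $\binom dk$ sets of variables. The $\mathcal L_2$ regression and Fourier algorithms of Heidari and Szpankowski (2023) both make this search. Running time $d^{ck}$ with $c<1$ has long been known for the uniform distribution. To our knowledge it was not known for arbitrary distributions, even with noiseless labels.

We give a distribution-free agnostic learner that uses $n=(2^k/\epsilon)^{O(1)}\log(d/\delta)$ samples and time $O(n\,d^{ck+1/2})$, for every $c>3/4$. This matches the best known exponent for noisy parities under the uniform distribution. For every $\gamma>0$, an exponent $c<1$ is still attained with a sample size within a factor $O((2^k/\epsilon^2)^\gamma)$ of optimal. For fixed $k$ and $\epsilon$, the optimal sample size already allows a polynomial saving in $d$. The learner is a stagewise $\mathcal L_2$ regression with clipped residuals, whose terms are found by fast matrix multiplication.

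## 1 Introduction

A $k$-junta is a function $f:\{-1,1\}^d\to\{-1,1\}$ that depends on at most $k$ coordinates. An agnostic learner receives samples from an arbitrary distribution of inputs and labels. It must return a predictor with error at most $\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the least error of a $k$-junta. The optimal number of samples is of order

$$n^*=\frac{2^k+\log K+\log(1/\delta)}{\epsilon^2},\qquad K=\binom dk ,$$

where $\delta$ is the failure probability. The difficulty of the problem is computational.

Heidari and Szpankowski (2023) showed that $\mathcal L_2$ polynomial regression solves it with $O(\frac{k2^k}{\epsilon^2}\log\frac d{\epsilon^2\delta})$ samples in time $O(nd^{\Theta(k)})$. Their Fourier variant takes time $O(nkd^k/(k-1)!)$. Both algorithms visit every set of $k$ coordinates. Such enumeration is still listed as the best distribution-free algorithm by Vardi (2026), even in the realizable case. This paper shows that it can be avoided at a small cost in samples.

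### 1.1 Summary of the Contributions

**Learning with a smaller exponent.** Our main result lowers the exponent of $d$ by a constant factor and keeps the running time linear in the sample size.

**Theorem 1 (abbreviated).** *For every $\gamma>0$ and $c>\frac34+\frac1{4+2\gamma}$, $k$-juntas are agnostically PAC learnable with $n=O((2^k/\epsilon^2)^\gamma n^*)$ samples in time $O(n\,d^{ck+1/2})$.*

Thus every $\gamma>0$ permits some $c<1$, and large $\gamma$ permits any $c>3/4$.

**Learning with the optimal sample size.** Some of the saving survives with only a constant factor of oversampling.

**Theorem 2 (abbreviated).** *For fixed $k\ge2$ and $\epsilon$, $k$-juntas are agnostically PAC learnable with $n=O(n^*)$ samples in time $O(n\,d^{\,k-\Omega(k/(k+\log(1/\epsilon)))})$. With $n=O(2^kn^*)$ samples, the time is $O(n\,d^{\,7k/8+O(\log(1/\epsilon))})$. The constants in both sample bounds are absolute.*

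Once $k\log d\ge 2^k$, the second sample size is within the bound of Heidari and Szpankowski.

**Table 1.** Distribution-free learners with error $\mathrm{opt}+\epsilon$. Times are for fixed $k$ and $\epsilon$, and $\eta>0$ is arbitrary.

| Algorithm | Samples | Time |
|---|---|---|
| $\mathcal L_2$ regression (Heidari–Szpankowski) | $k2^k\epsilon^{-2}\log\frac d{\epsilon^2\delta}$ | $nd^{\Theta(k)}$ |
| Fourier algorithm (Heidari–Szpankowski) | $k2^k\epsilon^{-2}\log\frac d\delta$ | $nd^k$ |
| Empirical risk minimization | $n^*$ | $nd^k$ |
| **Theorem 2** | $n^*$ | $nd^{\,k-\Omega(k/(k+\log(1/\epsilon)))}$ |
| **Theorem 2** | $2^kn^*$ | $nd^{\,7k/8+O(\log(1/\epsilon))}$ |
| **Theorem 1** | $(2^k/\epsilon^2)^\gamma n^*$ | $nd^{(\frac34+\frac1{4+4\gamma}+\eta)k+\frac12}$ |

The proofs have three parts.

1. A regression procedure reaches $\mathrm{opt}+\epsilon$ when its terms maximize correlation only approximately. An approximation factor $\sqrt\Gamma$ costs a factor $\Gamma$ in samples and no further power of $1/\epsilon$ (Theorem 3).
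2. A dictionary of piecewise parities preserves the additive form $2^k+\log K$ of the sample bound without enumerating all $2^{2^k}$ truth tables (Lemma 3).
3. A search procedure approximately maximizes correlation over this dictionary on worst-case data (Lemma 4).

Section 4 applies the method to decision trees and to classes approximated by polynomials of small weight.

### 1.2 Related Works

**Empirical risk minimization (ERM).** Enumerating supports and taking majority labels is sample-optimal. Under the strong exponential time hypothesis, distribution-free junta testing admits no polynomial saving over $d^k$; see the discussion in Beretta et al. (2025). The same then holds for learners that must output a $k$-junta. Our predictor is instead the sign of a degree-$k$ polynomial. Vardi (2026) proves conditional lower bounds for improper learners when $k$ grows.

**The uniform distribution.** Let $\omega$ be the matrix multiplication exponent. Mossel et al. (2004) learn noiseless juntas in time about $d^{\omega k/(\omega+1)}$. Valiant (2015) obtains about $d^{\omega k/4}$ without noise, and $d^{\omega k/3}$ for parities and juntas with random label noise. With $\omega\le9/4$ (OpenAI, 2026), the last bound is $d^{3k/4}$.

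**Finding correlations.** The mechanism of our search comes from Valiant (2015) and Karppa et al. (2018): amplify correlations by sampled tensor powers, add vectors in groups with random signs, and multiply matrices. See also Alman (2019), and Ahle et al. (2016) for worst-case inner product search. We adapt this mechanism to piecewise parities on $k$-tuples of coordinates.

**Boosting.** Boosting parities goes back to Jackson (1997). Kalai, Mansour and Verbin (2008) and Esfandiari and Hajiaghayi (2026) use agnostic boosting to obtain nontrivial distribution-free algorithms for other classes. General agnostic boosters were given by Kalai and Kanade (2009) and Feldman (2010).

Near-optimal sample bounds for agnostic boosting are known with additional unlabeled data (Ghai and Singh, 2025), in exponential time (da Cunha et al., 2025), and in time polynomial in the sample size when the other parameters are fixed (da Cunha et al., 2026). We need few rounds even when the weak learner's advantage is tiny. Our procedure is closest to the projected gradient booster of Brukhim et al. (2020). It uses the switching rule of Polyak (1967) and the regret calculation of Zinkevich (2003).

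**Polynomial regression.** The final rounding by a threshold is that of Kalai, Klivans, Mansour and Servedio (2008).

## 2 Formulations and Main Results

**Model.** Samples $(\mathbf x(i),y(i))$ are drawn independently from an arbitrary distribution $D$ on $\{-1,1\}^d\times\{-1,1\}$. Write $\mathrm{err}(g)=\mathbb P\{Y\ne g(\mathbf X)\}$. The learner must achieve $\mathrm{err}(g)\le\mathrm{opt}+\epsilon$ with probability at least $1-\delta$ over the samples and its own randomness. Throughout, $2\le k\le d/2$ and $\epsilon,\delta\in(0,1/2)$. Time counts arithmetic operations, comparisons and random choices of an index.

Juntas shatter a subcube of $2^k$ points, and disjunctions of $k$ variables shatter $k\lfloor\log(d/k)\rfloor$ points (Littlestone, 1988). Hence $\Omega(n^*)$ samples are necessary for small $\epsilon,\delta$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8).

**Notation.** We write $\log$ for $\log_2$, $(z)_+=\max\{z,0\}$ and $\mathrm{sign}[0]=1$. The parity on a set $S$ is $\chi_S(z)=\prod_{l\in S}z_l$. The average over the training set is $\hat{\mathbb E}$. Note that $K\ge(d/k)^k\ge2^k$.

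We use the following bound, which extends that of OpenAI (2026).

**Fact 1** (Uznański, 2026, Corollary 1.2; see also Amanov et al., 2026). *Fix $\kappa\ge1/2$ and $\eta>0$. In characteristic zero, a $\lceil Q\rceil\times\lceil Q^\kappa\rceil$ matrix and a $\lceil Q^\kappa\rceil\times\lceil Q\rceil$ matrix can be multiplied in $O(Q^{1+\kappa+\frac1{4\kappa}+\eta})$ operations. For $\kappa=1/2$ this is $O(Q^{2+\eta})$.*

Older bounds also give an exponent below one; see Remark 1.

### 2.1 Warm-Up

A first attempt would be to find quickly the support with the least square loss. This is the wrong objective, already for one variable. Let $Y$ be uniform, and let $X_1$ be $Y$ flipped with probability $2/9$. Let $X_2=1$ when $Y=1$, and let $X_2$ be a fair sign otherwise. Regression on $X_1$ has square loss $56/81$ and error $2/9$. Regression on $X_2$ has the smaller square loss $54/81$ but the larger error $1/4$.

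Algorithm 1 of Heidari and Szpankowski is printed with this selection rule. Their proof selects the support by empirical 0-1 loss, and we compare with that version.

We therefore do not select a support. We build a sum of juntas on different supports, each correlated with the current residual. The process only needs to find some function with correlation $\tau$ whenever a junta has correlation above $\epsilon$. The gap between $\tau$ and $\epsilon$ makes a fast search possible. The main statistical task is to show that using weakly correlated terms does not cause overfitting.

### 2.2 Learning with Clipped $\mathcal L_2$ Regression

For $r,r'\in\mathbb R^n$ put $\langle r,r'\rangle=\frac1n\sum_ir_ir'_i$. Identify a function with its vector of values on the training set, and let $y$ be the vector of labels.

A *dictionary* $\mathcal H$ is a finite set of functions $\{-1,1\}^d\to\{-1,1\}$, fixed before the samples are drawn. A *search at level $\tau$* takes $r\in[-1,1]^n$ and returns either "none" or some $h\in\mathcal H$ with $\langle r,h\rangle\ge\tau$.

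> **Algorithm 1: Clipped $\mathcal L_2$ regression**
>
> *Input:* $n$ training samples, $n$ validation samples, and a search at level $\tau$.
>
> 1. Set $T=\lceil4/\tau^2\rceil$ and $r^{(1)}=0$.
> 2. For $t=1,\dots,T$, run the search on $r^{(t)}$.
>    - If it returns $h$, set $e^{(t)}=-h$. Otherwise set $e^{(t)}=y$.
>    - Obtain $r^{(t+1)}$ from $r^{(t)}+\frac\tau2e^{(t)}$ by clipping coordinate $i$ to the interval between $0$ and $y(i)$.
> 3. Let $A$ be the number of answers "none". Let $P$ be the sum of the returned functions, divided by $A$.
> 4. Return $\mathrm{sign}[P-\beta]$, where $\beta\in[-1,1]$ minimizes the validation error.

The first answer is always "none", so $A\ge1$. In step 4 only the $2A+1$ multiples of $1/A$ need to be tried.

Without clipping, $r^{(t)}$ would be the residual of a forward stagewise least squares fit to a growing multiple of $y$. Clipping is what connects the procedure to the 0-1 loss.

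### 2.3 Fourier-Based Search

**The dictionary.** Split $[d]$ into $k$ consecutive intervals $I_1,\dots,I_k$ of size at most $L=\lceil d/k\rceil$. Note that $L^k\le2^kK$. A *box* is a product $I_{a_1}\times\dots\times I_{a_k}$ with $a_1\le\dots\le a_k$. There are at most $4^k$ boxes, and they cover all increasing $k$-tuples. For $J=(j_1,\dots,j_k)$ and a function $g$ on $\{-1,1\}^k$, write $g_J(\mathbf x)=g(x_{j_1},\dots,x_{j_k})$.

For $0\le s\le k$, let $\mathcal G_s$ be the set of *piecewise parities*

$$g(z)=\sum_{u\in\{-1,1\}^s}\sigma_u\,\mathbb 1\{(z_1,\dots,z_s)=u\}\,\chi_{S_u}(z),\tag{1}$$

where $\sigma_u\in\{-1,1\}$ and $S_u\subseteq\{s+1,\dots,k\}$. Thus $\mathcal G_0$ consists of the signed parities and $\mathcal G_k$ of all Boolean functions. Let $\mathcal H_s$ consist of all $g_J$ with $g\in\mathcal G_s$ and $J$ in a box. It is closed under negation, and

$$|\mathcal G_s|=2^{(k-s+1)2^s},\qquad|\mathcal H_s|\le H:=|\mathcal G_s|\,4^kL^k .\tag{2}$$

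**The statistic.** The search has parameters $s$, $\rho\in(0,1]$, $\Gamma\ge2$, $b\in[L]$ and $\delta'\in(0,1)$. Put

$$\tau=\frac\rho{\sqrt\Gamma},\quad R=\frac{2^s}{\rho^2},\quad G=2^{k+6}b^k,\quad p=\Big\lceil\frac{\log G}{\log\Gamma}\Big\rceil,\quad m=\lceil GR^p\rceil .\tag{3}$$

Split each interval into at most $M=\lceil L/b\rceil$ nonempty groups of size at most $b$. This partitions each box into *cells*, each a product of $k$ groups.

Fix $g$ as in (1). For $z\in\{-1,1\}$, let $\phi_{l,u}(z)$ equal $\mathbb 1\{z=u_l\}$ if $l\le s$, equal $z$ if $l\in S_u$, and equal $1$ otherwise. Define

$$\psi_J(i,u)=2^sr_i\sigma_u\prod_{l=1}^k\phi_{l,u}\big(x_{j_l}(i)\big).$$

A *trial* on a box draws independent uniform pairs $(i_{at},u_{at})\in[n]\times\{-1,1\}^s$ for $a\in[m]$ and $t\in[p]$. It also draws an independent fair sign $\zeta_{l,j}$ for each position $l$ and each $j$ in the $l$-th side of the box. For each cell $C$ of the box it computes

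$$Z_C=\sum_{J\in C}\hat c_J\prod_{l=1}^k\zeta_{l,j_l},\qquad\text{where}\quad\hat c_J=\frac1m\sum_{a=1}^m\prod_{t=1}^p\psi_J(i_{at},u_{at}).\tag{4}$$

Here $\hat c_J$ estimates $\langle r,g_J\rangle^p$. The individual $\hat c_J$ are never computed. All the $Z_C$ come from one matrix product.

> **Algorithm 2: Fourier search**
>
> *Input:* the training samples and $r\in[-1,1]^n$.
>
> 1. For each $g\in\mathcal G_s$ and each box, run $N=\lceil24\cdot2^k\ln(H/\delta')\rceil$ independent trials. Give the pair $(g,C)$ a vote whenever $|Z_C|\ge\rho^p/2$.
> 2. For one pair $(g,C)$ with the most votes, compute $\langle r,g_J\rangle$ exactly for all $J\in C$.
> 3. If one of these has absolute value at least $\tau$, return the corresponding $g_J$ or $-g_J$, whichever has positive correlation. Otherwise return "none".

Combining the two algorithms gives our main results.

**Theorem 1.** *Fix $\gamma,\eta>0$. The class of $k$-juntas is agnostically PAC learnable with $n=O\big((2^k/\epsilon^2)^\gamma n^*\big)$ samples in time*

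$$2^{O(k)}\,n\sqrt d\;K^{\frac34+\eta}\,\min\Big\{K^{\frac1{4+2\gamma}},\ \epsilon^{-2}K^{\frac1{4+4\gamma}}\Big\}.$$

*The hidden constants depend only on $\gamma$ and $\eta$. The predictor is the sign of a polynomial of degree at most $k$.*

The abbreviated form follows from $K\le(ed/k)^k$, which gives $2^{O(k)}K^c=O(d^{ck})$.

**Theorem 2.** *Fix $k\ge2$, $\epsilon$, $\Gamma\ge2$ and $\eta>0$, and put*

$$\theta=\frac{\log\Gamma}{\log(\Gamma2^k/\epsilon^2)},\qquad\Delta=\max\Big\{\frac{\theta k}7,\ \frac{\theta k}4-\frac12\Big\}.$$

*The class of $k$-juntas is agnostically PAC learnable with $n=O(\Gamma n^*)$ samples in time $O(n\,d^{\,k-\Delta+\eta})$. The constant in the sample bound is absolute. The constant in the time bound depends on $k,\epsilon,\Gamma,\eta$.*

The abbreviated form takes $\Gamma=2$ and $\Gamma=2^k$. In the second case $\theta k/4\ge(k-\log(1/\epsilon))/8$. Unlike Theorem 1, Theorem 2 hides a factor $2^{2^k}$ in its running time.

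## 3 Main Technical Results

We first analyze the regression for an arbitrary search, then analyze Algorithm 2, and finally choose the parameters.

### 3.1 The Residual as a Vector

The residuals lie in the convex set

$$\mathcal V=\{r\in\mathbb R^n:0\le y(i)r_i\le1\text{ for all }i\},$$

and clipping is the Euclidean projection onto $\mathcal V$. For any real function $q$ we have $r_i\,(y(i)-q(\mathbf x(i)))=y(i)r_i\,(1-y(i)q(\mathbf x(i)))$. Maximizing each coordinate separately gives

$$\max_{r\in\mathcal V}\langle r,y-q\rangle=\hat{\mathbb E}(1-Yq)_+ .\tag{5}$$

For Boolean $q$, the right side is twice the empirical error.

**Lemma 1.** *Suppose that $\langle r^{(t)},y\rangle\le\mu$ in every round of Algorithm 1 with answer "none". Let $\lambda=(T-A)/A$. Then*

$$\hat{\mathbb E}(1-YP)_++\frac\tau2\lambda\le\mu+\frac\tau2 .$$

The proof is in Appendix A. The number $\lambda$ is the total weight of the dictionary functions in $P$. So a large weight forces a smaller empirical loss, and this will cancel the generalization error.

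### 3.2 PAC Learning from an Approximate Search

Let $\ell(z)=\min\{1,\frac12(1-z)_+\}$. The following standard estimate is proved in Appendix B.

**Lemma 2.** *With probability at least $1-\delta$, for all $\lambda\ge0$ and all $P\in\lambda\cdot\mathrm{conv}(\mathcal H)$,*

$$\mathbb E\,\ell(YP)\le\hat{\mathbb E}\,\ell(YP)+3(\lambda+1)\sqrt{\frac{\ln(2|\mathcal H|)}n}+\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

**Theorem 3.** *Let $q$ be a fixed real function with $|q|\le W$, where $W\ge1$, and let $0<\tau\le3\epsilon/4$. Suppose that, for every training set and every $r\in\mathcal V$ with $\langle r,q\rangle>\epsilon$, the search answers "none" with probability at most $\delta/(4T)$. There is an absolute constant $C_0$ such that, if*

$$n\ge C_0\Big(\frac{\log(2|\mathcal H|)}{\tau^2}+\frac{W^2\log(1/\delta)}{\epsilon^2}\Big),$$

*then with probability at least $1-\delta$ the output of Algorithm 1 has error at most $\frac12\mathbb E(1-Yq)_++\epsilon$. For Boolean $q$ this equals $\mathrm{err}(q)+\epsilon$.*

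*Proof.* Each call to the search uses fresh randomness. So with probability at least $1-\delta/4$, every round with answer "none" has $\langle r^{(t)},q\rangle\le\epsilon$. By (5), Lemma 1 then applies with $\mu=\hat{\mathbb E}(1-Yq)_++\epsilon$.

By Hoeffding's inequality, with probability at least $1-\delta/4$,

$$\frac\mu2\le\frac12\mathbb E(1-Yq)_++\frac\epsilon2+\frac\epsilon{24}.$$

For large $C_0$ we have $3\sqrt{\ln(2|\mathcal H|)/n}\le\tau/4$. Lemma 2, with failure probability $\delta/4$, and Lemma 1 now give

$$\mathbb E\,\ell(YP)\le\frac12\hat{\mathbb E}(1-YP)_++\frac\tau4(\lambda+1)+\frac\epsilon{24}\le\frac\mu2+\frac\tau2+\frac\epsilon{24}\le\frac12\mathbb E(1-Yq)_++\frac{23}{24}\epsilon .$$

If $\beta$ is uniform on $[-1,1]$, the expected error of $\mathrm{sign}[P-\beta]$ is exactly $\mathbb E\,\ell(YP)$. Hence some threshold has at most this error.

The thresholds of $P$ form a class of VC dimension at most one, independent of the validation set. ERM over this class has excess error at most $\epsilon/24$ with probability $1-\delta/4$, given $O(\epsilon^{-2}\log(1/\delta))$ samples (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). A union bound over the four events finishes the proof. ∎

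### 3.3 Search in the Fourier Domain

The dictionary detects every junta that correlates with the residual.

**Lemma 3.** *For every $r\in\mathbb R^n$ and every $k$-junta $f$, some $h\in\mathcal H_s$ satisfies $\langle r,h\rangle\ge2^{-(k-s)/2}\langle r,f\rangle$.*

*Proof.* Write $f=F_J$ with $J$ increasing. For $u\in\{-1,1\}^s$, expand the restriction $F(u,\cdot)=\sum_S\hat F_u(S)\chi_S$ over $S\subseteq\{s+1,\dots,k\}$. Parseval's identity and Cauchy–Schwarz give $\sum_S|\hat F_u(S)|\le2^{(k-s)/2}$.

Let $a_{u,S}$ be the inner product of $r$ with $\mathbb 1\{(z_1,\dots,z_s)=u\}\chi_S(z)$, evaluated at $z=(x_{j_1},\dots,x_{j_k})$. Then

$$\langle r,f\rangle=\sum_{u,S}\hat F_u(S)\,a_{u,S}\le2^{(k-s)/2}\sum_u\max_S|a_{u,S}| .$$

In (1), let $S_u$ attain the maximum and let $\sigma_u=\mathrm{sign}[a_{u,S_u}]$. The last sum is then $\langle r,g_J\rangle$. ∎

Let $\mathsf{MM}(n_1,n_2,n_3)$ be the cost of multiplying an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix, including input and output. The next two lemmas are proved in Appendices C and D. They make no assumption on the data.

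**Lemma 4.** *Algorithm 2 is a search at level $\tau$. If some $h\in\mathcal H_s$ has $\langle r,h\rangle\ge\rho$, it answers "none" with probability at most $\delta'$. Its running time is*

$$2^{O(k)}|\mathcal G_s|\log(H/\delta')\Big(mpL+\mathsf{MM}\big(M^{\lfloor k/2\rfloor},m,M^{\lceil k/2\rceil}\big)\Big)+O(knb^k).\tag{6}$$

**Lemma 5.** *Fix $\theta\in(0,1)$ and $\eta>0$, and suppose $\Gamma\ge R^{\theta/(1-\theta)}$. Then $m\le2RG^{1/\theta}$ for every $b$. For $b=\lceil L^{\theta/(4-\theta)}\rceil$, Algorithm 2 takes time*

$$2^{O(k)}\Big(|\mathcal G_s|\,R\sqrt d\,K^{1-\theta/4+\eta}\log(H/\delta')+nK^{1/3}\Big),$$

*with constants depending only on $\theta$ and $\eta$.*

When the sample is very large, it is cheaper to perform ERM on batches of samples. The proof of the following lemma is also in Appendix D.

**Lemma 6.** *For fixed $\eta>0$, a $k$-junta of least empirical error can be found in time $2^{O(k)}\sqrt d\,K^\eta(K+nK^{3/4})$.*

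### 3.4 Proof of Theorem 1

We may assume $\eta\le1$ and allow $O(\eta)$ in place of $\eta$. We may also allow an extra factor $k$ in the sample size. To remove it, apply the result with a slightly smaller $\gamma'<\gamma$. Then $k=O(2^{(\gamma-\gamma')k})$, and the change in the time exponent is absorbed by $\eta$.

**Parameters.** Let $s$ be the largest integer in $\{0,\dots,k\}$ with $(k+1)2^s\le\eta\log K$, or $s=0$ if there is none. By (2) and $K\ge2^k$,

$$|\mathcal G_s|\le2^{k+1}K^\eta,\qquad\log H=O(\log K).$$

Set $\rho=2^{-(k-s)/2}\epsilon$, so that $R=2^k/\epsilon^2$. Set $\Gamma=2R^\gamma$, $\theta=\gamma/(1+\gamma)$ and $\delta'=\delta/(4T)$. Choose $b$ as in Lemma 5.

**Error and sample size.** We have $\tau\le\epsilon/\sqrt2<3\epsilon/4$. By Lemmas 3 and 4, Theorem 3 applies with $W=1$ and $q$ an optimal junta. Moreover,

$$\frac{\log(2H)}{\tau^2}=O\Big(\frac{R^\gamma\,2^{k-s}\log K}{\epsilon^2}\Big).$$

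If $s=k$, then $2^{k-s}\log K=\log K$. If $s<k$, then $(k+1)2^{s+1}>\eta\log K$, so $2^{k-s}\log K=O(k2^k)$. Hence $n=\lceil C_1kR^\gamma n^*\rceil$ suffices, for a large constant $C_1$.

This sample size also suffices for ERM, by Hoeffding's inequality and a union bound over the at most $K2^{2^k}$ juntas. We may therefore use either learner.

**Running time.** If $n>K^{1/4}$, Lemma 6 gives time $2^{O(k)}n\sqrt d\,K^{3/4+\eta}$, as required.

Suppose $n\le K^{1/4}$. We have $T=O(R^{1+\gamma})$ and $R^{1+\gamma}\le n$, so $T=O(K^{1/4})$. It follows that

$$T\log(H/\delta')=O\big(R^{1+\gamma}\log(K/\delta)\big)=O(2^kn),\qquad TnK^{1/3}=O(nK^{7/12}).$$

Outside the search, Algorithm 1 takes time $O(knT)$. By Lemma 5, its total time is $2^{O(k)}n\sqrt d\,RK^{1-\theta/4+O(\eta)}$. Run Algorithm 1 or the algorithm of Lemma 6, whichever has the smaller bound. The time is then

$$2^{O(k)}\,n\sqrt d\,K^{O(\eta)}\min\{RK^{1-\theta/4},\ K/n\}.\tag{7}$$

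Since $1-\theta/4=\frac34+\frac1{4+4\gamma}$ and $R=2^k/\epsilon^2$, this proves the second bound in the theorem.

For the first bound, put $\nu=\gamma/(8+4\gamma)$. If $n\ge K^\nu$, then $K/n\le K^{1-\nu}$. Otherwise $R\le n^{1/(1+\gamma)}\le K^{\nu/(1+\gamma)}$, and

$$\frac\nu{1+\gamma}+1-\frac\theta4=1-\nu .$$

In both cases the minimum in (7) is at most $K^{1-\nu}$, and $1-\nu=\frac34+\frac1{4+2\gamma}$.

Finally, every dictionary function is a $k$-junta, so $P-\beta$ is a polynomial of degree at most $k$. The same is true of the output of ERM. ∎

**Remark 1.** Let $\omega(\kappa)$ be any valid exponent for products of shape $Q\times Q^\kappa\times Q$, with $0<\kappa\le1$. Taking $b=\lceil L^{\kappa\theta/(2+\kappa\theta)}\rceil$ in the proof of Lemma 5 replaces $1-\theta/4$ by $\omega(\kappa)/(2+\kappa\theta)$. Up to a factor polynomial in $1/\epsilon$, Algorithm 1 inherits this exponent. The bound $\omega(0.17)=2$ of Coppersmith (1982) already makes it smaller than one for every $\gamma>0$. The bound $\omega<2.372$ of Alman et al. (2025) makes it smaller than $0.791$ for large $\gamma$.

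**Remark 2.** An exponent below $3/4$ would improve the best known bound for sparse parities under the uniform distribution with arbitrary constant noise rate. Indeed, for a small constant $\epsilon$, an agnostic learner returns a predictor $g$ that agrees with the parity on $7/8$ of the inputs. Comparing $g(\mathbf x)$ with its value after flipping $x_j$, for random $\mathbf x$, then reveals whether $j$ belongs to the parity.

### 3.5 Proof of Theorem 2

Take $s=k$, $\rho=\epsilon$ and $\delta'=\delta/(4T)$. Then $\tau=\epsilon/\sqrt\Gamma$ and $\log H=O(2^k+\log K)$. By Lemmas 3 and 4 and Theorem 3, $n=\Theta(\Gamma n^*)$ samples suffice, with an absolute constant.

For the running time, $T$, $|\mathcal G_k|$ and $R=2^k/\epsilon^2$ are constants. Also $\log(H/\delta')=O(n)$ and $\Gamma=R^{\theta/(1-\theta)}$. Lemma 5, applied with $\eta/k$, gives time $O(n\,d^{\,k-\theta k/4+1/2+\eta})$.

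Alternatively, take $b=\lceil L^{\theta/7}\rceil$. The first assertion of Lemma 5 gives $m=O(L^{k/7})$, and we have $M=\Theta(L^{1-\theta/7})$. Let $Q=M^{\lfloor k/2\rfloor}$. Since $\lfloor k/2\rfloor\ge k/3$, we have $Q=\Omega(L^{2k/7})$, and so $m=O(\sqrt Q)$.

The product in (6) therefore splits into $O(M^k/Q^2)$ products of shape $Q\times\sqrt Q\times Q$. By Fact 1 it costs $O(d^{\,k-\theta k/7+\eta})$. The terms $mpL=O(d^{1+k/7}\log d)$ and $b^k=O(d^{k/7})$ are both $O(d^{6k/7})$, because $k\ge2$. The total time is $O(n\,d^{\,k-\theta k/7+\eta})$. The better of the two choices of $b$ gives the theorem. ∎

## 4 Learning Other Hypothesis Classes

The *weight* of a polynomial is the sum of the absolute values of its coefficients. Call a class $\mathcal C$ of Boolean functions on $\{-1,1\}^d$ *$(\alpha,k,W)$-approximated under $D$* if every $f\in\mathcal C$ has a polynomial $q$ of degree at most $k$ and weight at most $W$ with $\mathbb E|f-q|\le\alpha$. We assume $W\ge1$.

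**Theorem 4.** *Fix $\gamma,\eta>0$. Every $(\alpha,k,W)$-approximated class $\mathcal C$ can be learned, with probability at least $1-\delta$, to error $\mathrm{opt}_{\mathcal C}+\alpha/2+\epsilon$. The learner uses $O\big((W/\epsilon)^{2+2\gamma}\log(K/\delta)\big)$ samples and time*

$$2^{O(k)}(W/\epsilon)^{O(1)}\sqrt d\;K^{\frac34+\frac1{4+4\gamma}+\eta}\log(1/\delta).$$

The proof is in Appendix E. For polynomially approximated classes, Heidari and Szpankowski obtain leading error $2\,\mathrm{opt}$ with about $d^{k+1}$ samples. Their result allows real inputs and unbounded weight, which Theorem 4 does not.

A decision tree of depth $k$ is a signed sum of at most $2^k$ leaf indicators, each of weight one. Such trees are therefore $(0,k,2^k)$-approximated under every distribution.

**Corollary 1.** *For every $c>3/4$, decision trees of depth $k$ are agnostically PAC learnable with $(2^k/\epsilon)^{O(1)}\log(d/\delta)$ samples in time $d^{ck+1/2}\,\epsilon^{-O(1)}\log(1/\delta)$.*

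## Conclusion

Agnostic learning of $k$-juntas under arbitrary distributions does not require enumerating supports. The exponent can be brought arbitrarily close to $3/4$ with a sample size logarithmic in $d$, and below one with a nearly optimal sample size. With exactly $O(n^*)$ samples, our saving is a power of $d$ that does not grow with $k$. Whether time $d^{(1-\Omega(1))k}$ is possible at that sample size remains open.

## Appendix A: Proof of Lemma 1

Write $\|r\|^2=\langle r,r\rangle$ and fix $w\in\mathcal V$. Projection onto $\mathcal V$ does not increase the distance to $w$, and $\|e^{(t)}\|=1$. Hence

$$\|r^{(t+1)}-w\|^2\le\|r^{(t)}-w\|^2-\tau\langle e^{(t)},w-r^{(t)}\rangle+\frac{\tau^2}4 .$$

Sum over $t$. Since $\|r^{(1)}-w\|\le1$ and $T\ge4/\tau^2$,

$$\sum_{t=1}^T\langle e^{(t)},w-r^{(t)}\rangle\le\frac1\tau+\frac{\tau T}4\le\frac{\tau T}2 .$$

We have $\sum_te^{(t)}=A(y-P)$. Also, $-\langle e^{(t)},r^{(t)}\rangle$ is at least $\tau$ in the $T-A$ rounds that return a function, and at least $-\mu$ in the other $A$ rounds. Maximizing over $w$ and using (5),

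$$A\,\hat{\mathbb E}(1-YP)_++\tau(T-A)-\mu A\le\frac\tau2(T-A)+\frac\tau2A .$$

Rearrange and divide by $A$. ∎

## Appendix B: Proof of Lemma 2

We use three facts about the Rademacher complexity $\mathfrak R_n$ (Mohri et al., 2018, Theorems 3.3 and 3.7 and Lemma 5.7).

- For a class of $[0,1]$-valued functions, with probability at least $1-\delta$ every member satisfies $\mathbb Eg\le\hat{\mathbb E}g+2\mathfrak R_n+\sqrt{\ln(1/\delta)/(2n)}$.
- A finite class $\mathcal F$ of $[-1,1]$-valued functions has $\mathfrak R_n\le\sqrt{2\ln|\mathcal F|/n}$. The same bound holds for its convex hull.
- Composition with a $\frac12$-Lipschitz function multiplies $\mathfrak R_n$ by at most $\frac12$.

For each integer $w\ge1$, apply these facts to the functions $\ell(yP(\mathbf x))$ with $P\in w\cdot\mathrm{conv}(\mathcal H\cup\{0\})$, using failure probability $\delta2^{-w}$. With probability at least $1-\delta$, for all such $w$ and $P$,

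$$\mathbb E\,\ell(YP)-\hat{\mathbb E}\,\ell(YP)\le w\sqrt{\frac{2\ln(2|\mathcal H|)}n}+\sqrt{\frac{w\ln2+\ln(1/\delta)}{2n}}\le3w\sqrt{\frac{\ln(2|\mathcal H|)}n}+\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

Take $w=\lfloor\lambda\rfloor+1$. ∎

## Appendix C: Proof of Lemma 4

Algorithm 2 checks its answer exactly, so it is a search at level $\tau$.

**Moments.** Fix $g$ and write $c_J=\langle r,g_J\rangle$. For each $i$, at most one value of $u$ makes $\psi_J(i,u)$ nonzero. By (1), for a uniform pair $(i,u)$ we have $\mathbb E\psi_J=c_J$ and $\mathbb E\psi_J^2\le2^s$. Independence and (3) give

$$\mathbb E\hat c_J=c_J^p,\qquad\mathrm{Var}(\hat c_J)\le\frac{2^{sp}}m\le\frac{\rho^{2p}}G,\qquad\tau^{2p}=\frac{\rho^{2p}}{\Gamma^p}\le\frac{\rho^{2p}}G .\tag{8}$$

Call $(g,C)$ *heavy* if $|c_J|\ge\rho$ for some $J\in C$. Call it *light* if $|c_J|<\tau$ for all $J\in C$.

**Light pairs rarely receive a vote.** The products $\prod_l\zeta_{l,j_l}$ are orthonormal for distinct tuples $J$, and they are independent of the $\hat c_J$. For a light pair, (8) therefore gives

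$$\mathbb EZ_C^2=\sum_{J\in C}\mathbb E\hat c_J^2\le\frac{2b^k\rho^{2p}}G=2^{-k-5}\rho^{2p}.$$

By Markov's inequality, a trial gives it a vote with probability at most $2^{-k-3}$.

**Heavy pairs receive votes more often.** Let $J\in C$ have $|c_J|\ge\rho$. By (8) and Chebyshev's inequality, $|\hat c_J|\ge\rho^p/2$ with probability at least $1-4/G\ge1/2$.

Condition on all the estimates. Write $Z_C=\zeta_{k,j_k}Z'+Z''$, where neither $Z'$ nor $Z''$ involves $\zeta_{k,j_k}$. Whatever the other signs are, at least one value of $\zeta_{k,j_k}$ gives $|Z_C|\ge|Z'|$. Now $Z'$ is a sum of the same form in the first $k-1$ positions, and $\hat c_J$ is one of its coefficients. By induction, $|Z_C|\ge|\hat c_J|$ with probability at least $2^{-k}$. A trial thus gives a heavy pair a vote with probability at least $2^{-k-1}$.

**Counting votes.** By the Chernoff bounds, a light pair receives at least $2^{-k-2}N$ votes with probability at most $\exp(-2^{-k}N/24)$. A heavy pair receives at most that many with probability at most $\exp(-2^{-k}N/16)$.

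There are at most $H$ pairs. So with probability at least $1-\delta'$, every heavy pair has more votes than every light pair. If a heavy pair exists, the selected pair is then not light, and step 3 returns a function.

**Running time.** For a group $E$ in the $l$-th side of the box, define

$$w_a=\prod_{t=1}^p2^sr_{i_{at}}\sigma_{u_{at}},\qquad F_l(a,E)=\sum_{j\in E}\zeta_{l,j}\prod_{t=1}^p\phi_{l,u_{at}}\big(x_j(i_{at})\big).$$

All these numbers are computed in time $O(kmpL)$. For a cell $C=E_1\times\dots\times E_k$, the sum (4) factors as

$$Z_C=\sum_{a=1}^m\Big(\frac{w_a}m\prod_{l\le\lfloor k/2\rfloor}F_l(a,E_l)\Big)\Big(\prod_{l>\lfloor k/2\rfloor}F_l(a,E_l)\Big).$$

Hence the $Z_C$ are the entries of a product of two matrices of sizes at most $M^{\lfloor k/2\rfloor}\times m$ and $m\times M^{\lceil k/2\rceil}$. Each entry of these matrices is formed in $O(k)$ operations. There are at most $4^k|\mathcal G_s|N$ trials, and the exact correlations in step 2 cost $O(knb^k)$. This gives (6). ∎

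## Appendix D: Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* We have $R\ge1$, $p\le1+\log G/\log\Gamma$ and $\log R/\log\Gamma\le(1-\theta)/\theta$. Therefore

$$m\le2GR^p\le2R\,G^{1+\log R/\log\Gamma}\le2RG^{1/\theta}.$$

Now let $b=\lceil L^{\theta/(4-\theta)}\rceil$, and put

$$Q=L^{k(2-\theta)/(4-\theta)},\qquad\kappa=\frac1{2-\theta}\in\Big(\frac12,1\Big).$$

Then $Q^\kappa=L^{k/(4-\theta)}$ and $M\le\min\{L,\,2L^{(4-2\theta)/(4-\theta)}\}$. It follows that

$$m\le2^{O(k)}RQ^\kappa,\qquad M^{\lfloor k/2\rfloor}\le2^kQ,\qquad M^{\lceil k/2\rceil}\le2^k\sqrt L\,Q .$$

The product in (6) thus splits into $2^{O(k)}R\sqrt L$ products of shape $Q\times Q^\kappa\times Q$. Since

$$1+\kappa+\frac1{4\kappa}=\frac{(4-\theta)^2}{4(2-\theta)},$$

Fact 1 bounds the cost of each by $O(L^{k(1-\theta/4+\eta)})$.

Next, $\Gamma\ge2$ gives $p=O(k\log L)$. As $k\ge2$,

$$mpL\le2^{O(k)}RL^{1+k/3}\log L\le2^{O(k)}RL^{1/2+3k/4}.$$

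Finally, $b^k\le2^kL^{k/3}$. Substitute these bounds into (6), and use $L\le d$ and $L^k\le2^kK$. ∎

*Proof of Lemma 6.* Fix a box and $z\in\{-1,1\}^k$. As $J$ ranges over the box, the numbers

$$a_{J,z}=\sum_{i=1}^ny(i)\prod_{l=1}^k\mathbb 1\{x_{j_l}(i)=z_l\}$$

are the entries of a product of shape at most $L^{\lfloor k/2\rfloor}\times n\times L^{\lceil k/2\rceil}$. With $Q=L^{k/2}$, this splits into $O(\sqrt L(1+n/\sqrt Q))$ products of shape $Q\times\sqrt Q\times Q$. Each costs $O(Q^{2+\eta})$ by Fact 1. Summing over the at most $8^k$ choices of box and $z$ gives the stated time.

The best function of the coordinates $J$ is $z\mapsto\mathrm{sign}[a_{J,z}]$. Its empirical error is $\frac12-\frac1{2n}\sum_z|a_{J,z}|$. Return this function for the best $J$. ∎

## Appendix E: Proof of Theorem 4

Let $f$ be optimal in $\mathcal C$, and let $q$ be its approximating polynomial. Then $|q|\le W$ on the cube, and

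$$\tfrac12\mathbb E(1-Yq)_+\le\tfrac12\mathbb E(1-Yf)_++\tfrac12\mathbb E|f-q|\le\mathrm{opt}_{\mathcal C}+\alpha/2 .$$

Run Algorithms 1 and 2 with $s=0$ and $\rho=\epsilon/W$, so that $R=W^2/\epsilon^2$. Take $\Gamma=2R^\gamma$, $\theta=\gamma/(1+\gamma)$, $\delta'=\delta/(4T)$, and $b$ as in Lemma 5.

The dictionary $\mathcal H_0$ contains every signed parity of degree at most $k$. If $\langle r,q\rangle>\epsilon$, one of them has correlation greater than $\epsilon/W=\rho$ with $r$. By Lemma 4, the hypothesis of Theorem 3 holds.

Since $\log H=O(\log K)$ and $\tau^{-2}=2R^{1+\gamma}$, Theorem 3 gives the stated error with $n=O(R^{1+\gamma}\log(K/\delta))$ samples. There are $T=O(R^{1+\gamma})$ calls to the search, and $|\mathcal G_0|=2^{k+1}$. Lemma 5, applied with $\eta/2$ to absorb the factor $\log K$, gives the running time. ∎
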